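# ORDER: ORacle conservatism from ranked moDel ERrors in model-based offline reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based offline reinforcement learning (RL) has a well-known ideal: penalize each model transition by its true error. In practice one has only a discriminator or ensemble score. Its order may be informative, but its magnitude is not, and the penalty is tuned by evaluating policies in the real environment. This paper shows that the order is enough and determines the cost of the tuning. For any environment, any learned model and any score with $N$ values, the proposed algorithm ORDER comes within $\varepsilon$ of the value certified by the best valid monotone recalibration of the score. It uses $\tilde O(\log N/\varepsilon^3)$ real episodes and $\tilde O(\log N/\varepsilon)$ calls to a planner in the fixed model. If the penalty may be doubled, $\tilde O(\log N/\varepsilon^2)$ episodes suffice. No realizability or coverage is assumed. The bounds are independent of the state and action spaces and polylogarithmic in the horizon. We prove a matching lower bound, and show that every tuning method that sees only returns needs $\Omega(N/\varepsilon^2)$ episodes. The results extend to several scores and to scores that are informative only on average.

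## I. Introduction

Model-based offline RL fits an environment model to a static dataset and optimizes a policy in that model. The model is accurate in some regions and wrong in others, and the policy must be kept away from the latter. If the error were known at every state-action pair, it could be subtracted from the reward. The learned policy would then compete with every policy along which the model is accurate, including policies outside the data [2]. We call this the *oracle guarantee*.

The error is not known. Penalty methods assume a numerical upper bound on it [2]–[4]. Adversarial methods assume that a given class contains the true environment, and they compete with policies covered by the data [5], [6]. Liu *et al.* [1] proposed DOMAIN, which scores model data with discriminators and penalizes the higher-scoring data more heavily. Their scores are clipped and normalized, so they carry relative information only. The strength of the penalty and the rollout length are then selected by return in the real environment. This choice is decisive: on one dataset, their four settings score between 1.84 and 109.67.

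This raises two questions. Is it enough to know which model data are worse than which? And how much real interaction does it take to turn such a ranking into the right amount of conservatism? We answer both (Table I).

**Table I. Requirements of conservative methods (one score with $N$ values).**

| Method | Knowledge required | Policies competed with | Real episodes |
|---|---|---|---|
| Penalty [2]–[4] | numerical error bound | small error bound | 0 |
| Adversarial [5], [6] | realizable model class | covered by the data | 0 |
| Any tuning by returns (Theorem 3) | ranking of errors | small model error | $\Omega(N/\varepsilon^2)$ |
| ORDER (Theorems 1 and 3) | ranking of errors | small model error | $\tilde\Theta(\log N/\varepsilon^3)$ |

The contributions are:

1. A planner-based algorithm, ORDER, attains the oracle guarantee from rankings alone. It also returns a lower confidence bound on its true return, which remains valid when the rankings are useless.
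2. Its episode count is minimax optimal up to logarithmic factors. Grid search, Bayesian optimization and all other return-based methods are exponentially worse in the number of bits of the score.
3. The guarantee extends to noisy scores and, using offline data, to real-valued scores. With no real episodes, a ranking and an in-distribution error bound already give the usual concentrability guarantee.

Section II reviews earlier work and Section III fixes notation. Section IV describes ORDER, Section V states the theorems, and Section VI concludes. All proofs are in the Appendix.

## II. Related Works

**Model-based Offline RL.** The oracle guarantee is due to Yu *et al.* [2]. Related bounds appear in [3], [4], and we use the truncated Bellman recursion of [4]. Value regularization [1], [7] avoids an explicit error bound, but its theory requires a coefficient that exceeds an unknown function of the model error. Dann *et al.* [11] use discriminators to train the model, with offline guarantees on the data distribution. Lu *et al.* [8] compared uncertainty heuristics by their rank correlation with the true error and tuned them by Bayesian optimization. Kurenkov and Kolesnikov [9] showed that the online evaluation budget affects which offline method looks best. Malik *et al.* [10] recalibrate predictive distributions on observed data.

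**Imperfect Models with Real Interaction.** The closest work is that of Jiang [12]. Under an additional condition on the model, he repairs it with a number of episodes polynomial in the number of incorrect state-action pairs. Here the model may be incorrect everywhere. Parikh *et al.* [13] study experimentation with a misspecified simulator, and hybrid RL [14] relies on structural assumptions about a value class. Monotone functions on $N$ points have eluder dimension of order at least $N$, so the standard analysis of optimism [15] gives bounds polynomial in $N$. Star-number bounds [16] avoid this for bandits with a realizable reward class. In our problem the monotone function only bounds the error from above, and nothing about the environment is realizable.

**Our work.** We borrow four ideas:

- Trading one kind of mistake against the other by a biased weighted vote comes from apple tasting [17].
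- Our sequential tests are betting martingales [18].
- The lower bound combines noisy binary search [19] with a construction like the one behind the $\varepsilon^{-3}$ rate in posted pricing [20].
- Theorem 4 uses conformal ranks [21].

To our knowledge, the problem and its rates are new. So are the use of the planner as a free but ambiguous signal of excess conservatism, the multiscale schedule that resolves this signal, and the telescoping bets that remove the horizon.

## III. Preliminaries

**Reinforcement Learning.** Consider an episodic Markov decision process with an arbitrary measurable state space, finitely many actions, horizon $H$ and initial state $s_1$. The state includes the step number. Write $x=(s,a)$. The reward $r\ge0$ is known, the transition kernel $T$ is unknown, and $\widehat T$ is an arbitrary learned model. Under either kernel, the total reward from any pair onward is at most 1. We write $\mathbb E^\pi$ for expectation in the true environment and $J(\pi)$ for the expected return there. The model error is
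$$e(x)=D_{TV}\big(T(\cdot|x),\widehat T(\cdot|x)\big).$$

**Penalized Planning.** Given a bounded penalty $p\ge0$, the planner returns $V^p_{H+1}=0$ and
$$V^p_h(s)=\max\Big\{0,\ \max_a\big[r-p+\widehat TV^p_{h+1}\big](s,a)\Big\}\in[0,1],\tag{1}$$
together with a policy $\pi_p$ attaining the inner maximum. Put $F(p)=V_1^p(s_1)$. A penalty is *valid* if $p\ge e$. For a valid penalty and every policy $\pi$, the oracle guarantee reads
$$J(\pi_p)\ \ge\ F(p)\ \ge\ J(\pi)-2\,\mathbb E^\pi\sum_{h}p(x_h).\tag{2}$$

**Ranked Penalties.** We are given scores $u_1,\dots,u_w$ that map pairs to $[N]=\{1,\dots,N\}$, with $N\ge2$. Examples are DOMAIN's discriminator score, ensemble disagreement and the step number. For a 32-bit score, $\log_2N=32$. A *ranked penalty* has the form
$$p(x)=\min_{i\le w}\varphi_i(u_i(x)),\qquad \varphi_i:[N]\to[0,1]\text{ nondecreasing}.\tag{3}$$
This includes rescaling a score and thresholding it. The smallest valid ranked penalty is
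$$p^\circ(x)=\min_{i\le w}\ \sup\{e(x'):u_i(x')\le u_i(x)\}.\tag{4}$$
It always exists, and it is unknown to the learner. If the error is a nondecreasing function of one of the scores, then $p^\circ=e$.

Our benchmark is $F((1+\eta)p^\circ)$, where $\eta$ is a permitted relative excess of conservatism.

## IV. Methodology

ORDER tests whether a target return $v$ is achievable and bisects on $v$. During a test it receives two kinds of feedback. Real transitions can show that a specific penalty is too small. The planner can show, at no cost in episodes, that the penalty is too large *somewhere* for the target to be met. The difficulty is that it does not say where.

Fix $\varepsilon,\eta,\delta\in(0,1]$ and set
$$m=\lceil\log_2\tfrac{8H}{\varepsilon}\rceil,\quad D=\lceil\log_2\tfrac2\eta\rceil,\quad I=\lceil\log_2\tfrac4\varepsilon\rceil,\quad \Lambda=\ln(N+1),\quad\lambda=\tfrac\varepsilon8 .$$
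Let $R$ be the least multiple of $2^D$ that is at least $\Lambda\max\{6wm,\,24D/\eta\}$, and set
$$G=4wm(D+1)R,\qquad B=2IG/\delta,\qquad K=\lceil G\ln(4B)/\lambda^2\rceil.\tag{5}$$

### A. Adaptive Search for the Penalty

The *levels* are the numbers $\ell=2^{-j}(1+z)$, where $j\in[m]$ and $z\in[0,1)$ is a multiple of $2^{-D}$. The *depth* of $\ell$ is the least $k\ge0$ such that $z$ is a multiple of $2^{-k}$. At most $m2^k$ levels have depth $k$.

There is one *searcher* for each score $i$ and level $\ell$, so $L=wm2^D$ in all. It holds a guess $g\in\{0,\dots,N\}$, which stands for the *claim* that penalty $\ell$ is enough on the region $\{u_i\le g\}$.

Order the searchers by increasing level, breaking ties by $i$. The first searcher whose region contains $x$ *owns* $x$, and its level is the current penalty at $x$. If there is no owner, the penalty is 1. The current penalty is always a ranked penalty.

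A searcher of depth $k$ keeps weights on $\{0,\dots,N\}$, initially all 1. Put $q_k=\Lambda2^k/R\le1/6$. Its guess is the largest $g$ such that $\{g,\dots,N\}$ carries at least a fraction $q_k$ of its total weight. It has two moves:

- **Tighten:** set the weights of $g,\dots,N$ to zero.
- **Relax:** double the weights of $g+1,\dots,N$.

Each move ends the current claim and starts a new one. The guess is an upper quantile, so an unnecessary relaxation barely changes the total weight. A necessary one doubles the weight of the correct answer. This is why all searchers can be relaxed without knowing which one is at fault.

### B. Testing Claims on Real Transitions

Let $p'$ be the current penalty and $V=V^{p'}$. Along a real episode of $\pi_{p'}$, define
$$X_h=\sum_{j<h}r(x_j)+V_h(s_h)\in[0,2],\qquad \tau=\min\{h:V_h(s_h)=0\}\le H+1 .$$
For $h<\tau$, Eq. (1) and $r+\widehat TV_{h+1}\le1$ give $p'(x_h)<1$, so $x_h$ has an owner.

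Every claim starts with wealth 1. At each step $h<\tau$, the wealth of the owner's claim is multiplied by
$$\frac{1-\lambda X_{h+1}}{1-\lambda X_h}.\tag{6}$$
A claim whose wealth reaches $B$ is *refuted*, and its searcher tightens. The episode is then called *interrupted*. It is completed under the same policy, with no further wealth updates.

The factors (6) telescope along an episode. Any shortfall of the real return therefore appears in the product of all wealths, however long the episode is.

### C. Algorithm Details of ORDER

> **Algorithm 1: ORDER**
>
> **Procedure** Test$(v)$: reset all searchers, set $t=0$, and repeat:
>
> 1. Plan with the current penalty $p'$, reusing the last plan if no searcher has moved.
> 2. If $F(p')<v$, increase $t$ by 1 and relax every searcher whose depth $k$ satisfies $2^k\mid t$. If now $t=R$, return *failure*.
> 3. Otherwise, run one real episode of $\pi_{p'}$ and update the claims by (6). After $K$ episodes, return the policy that draws one of the $K$ deployed policies uniformly and follows it.
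>
> **Main loop:** Start with $v_-=0$, $v_+=1$ and any policy $\widehat\pi$. Repeat $I$ times: run Test at $v=(v_-+v_+)/2$. On failure set $v_+=v$. Otherwise set $v_-=v$ and let $\widehat\pi$ be the returned policy.
>
> **Output:** $\widehat\pi$ and the certificate $\widehat v=v_--\varepsilon/2$.

The weights are piecewise constant, with at most one new piece per move, so the $N$ score values are never enumerated. The model is never retrained.

## V. Theoretical Analysis of ORDER

Throughout, $\tilde O$ hides factors polylogarithmic in $H$, $w$, $1/\varepsilon$, $1/\eta$, $1/\delta$ and $\log N$.

### A. ORDER Attains the Oracle Guarantee

**Theorem 1.** *For every environment, model and collection of scores, ORDER uses at most*
$$IK=\tilde O\Big(\frac{w(w+1/\eta)\log N}{\varepsilon^2}\Big)$$
*real episodes and $IG=\tilde O(w(w+1/\eta)\log N)$ planner calls. With probability at least $1-\delta$,*
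$$J(\widehat\pi)\ \ge\ \widehat v\ \ge\ F\big((1+\eta)p^\circ\big)-\varepsilon.\tag{7}$$

The proof is in Appendix A. Suppose that one score ranks the errors correctly, so $w=1$ and $p^\circ=e$. Taking $\eta=\varepsilon$ and using Lemma 1 below gives
$$J(\widehat\pi)\ge F(e)-2\varepsilon\ge\sup_\pi\Big\{J(\pi)-2\,\mathbb E^\pi\sum_he(x_h)\Big\}-2\varepsilon$$
after $\tilde O(\log N/\varepsilon^3)$ episodes. This is (2) with the true error as the penalty.

Taking $\eta=1$ replaces the coefficient 2 of the model error by 3 and needs only $\tilde O(\log N/\varepsilon^2)$ episodes. Up to logarithms, tuning the whole penalty function then costs as much as evaluating a single policy.

Partial rankings are covered too. Suppose the error is monotone along a finite partial order of width $w$. Dilworth's theorem splits the order into $w$ chains. Use one score per chain, with an extra top rank for pairs outside that chain. Then again $p^\circ=e$.

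Finally, (7) gives safe policy improvement for arbitrary scores. One deploys $\widehat\pi$ only if $\widehat v$ exceeds the return of the behavior policy.

### B. ORDER Tolerates Noisy Scores

The supremum in (4) is sensitive to outliers. The following requirement is much weaker.

A ranked penalty $p$ is *$\nu$-valid on average* if, for every ranked penalty $p'$ and every product of intervals $Q\subseteq[N]^w$,
$$\mathbb E^{\pi_{p'}}\sum_{h<\tau}\mathbf 1\{u(x_h)\in Q\}\Big[(\widehat T-T)V^{p'}_{h+1}-p\Big](x_h)\le\nu.\tag{8}$$
Here $u=(u_1,\dots,u_w)$, and $\tau$ is defined from $V^{p'}$. Only errors that affect the planner's values count in (8). They count with their signs and are averaged over ranges of scores. Every valid ranked penalty is $0$-valid on average.

For this setting, replace (6) by one update at the end of each episode. For each of the $L$ current claims $c$, let $Z_c$ be the sum of $X_h-X_{h+1}$ over the steps $h<\tau$ that it owns. Multiply its wealth by
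$$1+\frac{\lambda}{9H^2}\Big(Z_c-\frac\lambda L\Big),\tag{9}$$
and refute all claims whose wealth reaches $B$. Use $9H^2K$ episodes per test.

**Theorem 2.** *Let $p$ be any ranked penalty that is $\varepsilon/(8L)$-valid on average. With probability at least $1-\delta$, the modified algorithm satisfies $J(\widehat\pi)\ge\widehat v\ge F((1+\eta)p)-\varepsilon$. It uses at most $9H^2IK$ episodes and $IG$ planner calls.*

The proof is in Appendix B.

### C. ORDER Is Optimal, and Tuning by Returns Is Not

Call a learner *return-based* if it observes only the return of each episode. Call it *nonadaptive* if it fixes all deployments in advance, though it may observe full trajectories.

**Theorem 3.** *There is a universal constant $c_0>0$ with the following property. Let $0<\varepsilon\le1/512$, $0\le\eta\le1/64$, $w\ge1$ and $N\ge\max\{\eta,\varepsilon\}^{-2}$. Consider a learner that is given the model and the scores and uses at most $K_0$ episodes. Suppose that on every instance with $H=3$ and $p^\circ=e$, it achieves $J(\widehat\pi)\ge F((1+\eta)e)-\varepsilon$ with probability at least $3/4$. Then*
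$$K_0\ge c_0\,\frac{w\log N}{\max\{\eta,\varepsilon\}\,\varepsilon^2}.\tag{10}$$
*If the learner is return-based or nonadaptive, then $K_0\ge c_0\,wN/\varepsilon^2$.*

The proof is in Appendix C. In this range of parameters, (10) matches Theorem 1 up to the factors hidden in $\tilde O$ whenever $\varepsilon\le\eta\le1/w$. In particular, the minimax cost of the oracle guarantee from one ranking is $\tilde\Theta(\log N/\varepsilon^3)$.

The second bound applies to every search over hyperparameters by return, whatever family of policies it searches. To reach $\log N$, a method must inspect transitions and adapt its deployments.

### D. The Role of the Offline Dataset

Now let $u$ be one real-valued score, with $e\le\varphi(u)$ for an unknown nondecreasing $\varphi$ taking values in $[0,1]$. By Theorem 3, no finite number of episodes suffices in the worst case. Offline data remove this obstacle.

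Let $x^1,\dots,x^n$ be held-out independent pairs from a distribution $\mu$. Let $d^\pi$ be the true state-action distribution of $\pi$, averaged over the $H$ steps.

**Theorem 4.** *The following hold for every policy $\pi$ and every $C$ with $d^\pi\le C\mu$.*

*(a) Run ORDER with the empirical rank $1+\#\{j:u(x^j)<u(x)\}$ as its score, so that $N=n+1$. Then*
$$J(\pi)-\mathbb EJ(\widehat\pi)\le(2+\eta)\,\mathbb E^\pi\sum_h\varphi(u(x_h))+\frac{2HC}{n+1}+\varepsilon+\delta .$$

*(b) Suppose a bound $\mathbb E_\mu\varphi(u)^2\le\sigma^2$ is known, and let $\delta\le1/3$. Put*
$$b=2n\sigma^2+\ln\tfrac1\delta,\qquad n(x)=\#\{j:u(x^j)\ge u(x)\},\qquad \bar p(x)=\min\Big\{1,\sqrt{b/n(x)}\Big\}.$$
*With one planner call and no real episodes,*
$$J(\pi)-\mathbb EJ(\pi_{\bar p})\le4H\sqrt{2Cb/n}+\delta .$$

The proof is in Appendix D. Neither procedure needs to know $C$. For a correct ranking, $\sigma$ is simply a bound on the root-mean-square error of the model on the data. Offline, the leading term is then $H\sqrt C\sigma$. The real episodes replace it by the error actually incurred along $\pi$, and coverage enters only through a term of order $1/n$.

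## VI. Conclusion

A ranking of model errors is enough to attain the guarantee of an oracle that knows their values. The price is $\tilde\Theta(\log N/\varepsilon^3)$ real episodes, and an ordinary planner suffices. Tuning by returns needs a number of episodes at least linear in $N$. Three limitations remain.

1) The analysis assumes an exact planner, and ORDER has not been evaluated experimentally.

2) The benchmark is the value that the oracle can certify. An invalid penalty may yield a better policy by luck, and ORDER need not find it.

3) We do not know whether the term $w^2$ in Theorem 1 or the factor $H^2$ in Theorem 2 is necessary.

## Supplementary Materials (Appendix)

### A. Proof of Theorem 1

Consider an episode of $\pi_{p'}$ with return $Y$. Eq. (1) gives $X_1=F(p')$ and $X_\tau\le Y$. On the event $\{h<\tau\}$ it also gives
$$\mathbb E[X_h-X_{h+1}\mid\text{past}]=\big[(\widehat T-T)V^{p'}_{h+1}-p'\big](x_h)\le e(x_h)-p'(x_h).\tag{S.1}$$

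**Lemma 1.** *The function $F$ is convex and nonincreasing. For every penalty $p$, constant $c\ge0$ and policy $\pi$,*
$$F(p+c)\ge F(p)-Hc,\qquad F((1+\eta)p)\ge F(p)-\eta,\qquad F(p)\ge J(\pi)-\mathbb E^\pi\sum_h(p+e)(x_h).$$
*If $p$ is valid, then $J(\pi_p)\ge F(p)$.*

**Proof.** Convexity, monotonicity and the first inequality follow from (1) by backward induction. Convexity gives $(1+\eta)F(p)\le F((1+\eta)p)+\eta F(0)$. Since $0\le F\le1$, the second inequality follows.

For the third, note that $V_h^p(s)\ge[r-p-e+TV^p_{h+1}](s,a)$ for every action $a$, and telescope along $\pi$.

If $p$ is valid, (S.1) shows that $X_{h\wedge\tau}$ is a submartingale under $\pi_p$. Hence $F(p)\le\mathbb EX_\tau\le J(\pi_p)$. ∎

Fix a ranked penalty $p=\min_i\varphi_i(u_i)$. For searcher $(i,\ell)$, let $\theta$ be the largest score value with $\varphi_i(\theta)\le\ell$, or 0 if there is none. Call its claim *true* if $g\le\theta$, and call the searcher *timid* if $g<\theta$. A true claim has $\ell\ge p$ on its region.

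Lemmas 2–4 concern a single call of Test. *Round $t$* is the $t$-th execution of step 2, observed just before its relaxations.

**Lemma 2.** *At most $G$ claims are created. If no true claim is refuted and the test fails, then a searcher of depth $k$ is timid in at most $3\Lambda2^k$ rounds.*

**Proof.** A searcher of depth $k$ relaxes at most $R/2^k=\Lambda/q_k$ times. By the definition of the guess, relaxing multiplies its total weight by at most $1+q_k$, and tightening multiplies it by at most $1-q_k$. After $n_\downarrow$ tightenings, the total weight is therefore at most
$$\exp(2\Lambda-q_kn_\downarrow).\tag{S.2}$$
A claim with $g=0$ owns nothing and is never refuted, so index 0 keeps weight 1. Thus $n_\downarrow\le2R/2^k$, and the searcher creates at most $1+3R/2^k\le4R/2^k$ claims. There are at most $wm2^k$ searchers of each depth $k=0,\dots,D$, which gives at most $G$ claims.

If no true claim is refuted, the weight of $\theta$ is never set to zero. It doubles at each relaxation made while the searcher is timid. By (S.2), there are at most $2\Lambda/\ln2\le3\Lambda$ such relaxations.

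A timid searcher has a true claim, so it stays timid until its next relaxation. The $R$ rounds form blocks of length $2^k$, each ending with a relaxation of this searcher. Hence it is timid in at most $3\Lambda$ blocks. ∎

**Lemma 3.** *If no true claim is refuted and Test$(v)$ fails, then $F((1+\eta)p)\le v+\varepsilon/4$.*

**Proof.** Let $p_t$ be the penalty in round $t$, so that $F(p_t)<v$. Call a round *good* if no searcher of depth 0 is timid. By Lemma 2, at most $3\Lambda wm\le R/2$ rounds are not good.

Fix $x$. Let $i$ attain the minimum in (3), and put $y=\max\{p(x),2^{-m}\}$. Let $\ell_k$ be the smallest number that is at least $y$ and is either 1 or a level of depth at most $k$. On $[2^{-j},2^{1-j}]$ these candidates are spaced $2^{-j-k}$ apart, so
$$\ell_k\le(1+2^{-k})y .$$

Let $A_{t,k}=1$ if $\ell_k<1$ and searcher $(i,\ell_k)$ is timid in round $t$, and let $A_{t,k}=0$ otherwise. If $A_{t,k}=0$, then $p_t(x)\le\ell_k$. This is trivial for $\ell_k=1$. For $\ell_k<1$, the inequality $\varphi_i(u_i(x))\le\ell_k$ gives $u_i(x)\le\theta\le g$.

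In a good round $A_{t,0}=0$. Considering the first $k$ with $A_{t,k}=1$, if there is one, we obtain
$$p_t(x)\le y\Big(1+2^{-D}+\sum_{k=1}^D2^{1-k}A_{t,k}\Big).$$
Lemma 2 gives $\sum_tA_{t,k}\le3\Lambda2^k$. The average $\bar p$ of $p_t$ over the good rounds therefore satisfies
$$\bar p(x)\le y\Big(1+2^{-D}+\frac{12D\Lambda}R\Big)\le(1+\eta)y\le(1+\eta)p(x)+\frac{\varepsilon}{4H}.$$
The set of good rounds does not depend on $x$. By convexity and the other properties in Lemma 1,
$$v>F(\bar p)\ge F((1+\eta)p)-\varepsilon/4.\qquad∎$$

**Lemma 4.** *If Test$(v)$ completes $K$ episodes with returns $Y_1,\dots,Y_K$, then $\frac1K\sum_jY_j\ge v-2\lambda$.*

**Proof.** Each factor (6) is at most 2, so every claim ends with wealth at most $2B$. The logarithms of all factors applied during the test thus sum to at most $G\ln(2B)$.

Now group the factors by episode, and use $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. An uninterrupted episode with return $Y$ contributes
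$$\ln\frac{1-\lambda X_\tau}{1-\lambda X_1}\ge\ln\frac{1-\lambda Y}{1-\lambda v}\ge\lambda(v-Y)-\lambda^2 .$$
An interrupted episode contributes at least $\ln(1-2\lambda)\ge-3\lambda\ge\lambda(v-Y)-4\lambda$. At most $G$ episodes are interrupted. Hence
$$\lambda\sum_j(v-Y_j)\le G\ln(2B)+4\lambda G+\lambda^2K\le G\ln(4B)+\lambda^2K\le2\lambda^2K.\qquad∎$$

**Proof for Theorem 1.** Take $p=p^\circ$. The factor (6) equals
$$1+\frac{\lambda(X_h-X_{h+1})}{1-\lambda X_h}.$$
If the owner's claim is true, then $p'(x_h)\ge p^\circ(x_h)\ge e(x_h)$. By (S.1), the factor then has conditional mean at most 1.

Whether a claim is true is determined when it is created. From that time, the wealth of a true claim is a nonnegative supermartingale started at 1. By Ville's inequality it reaches $B$ with probability at most $1/B$. Index the claims in order of creation and take a union bound. With probability at least $1-IG/B=1-\delta/2$, no true claim is refuted in any test.

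Each return $Y_j\in[0,1]$ has conditional mean $J(\pi_j)$, where $\pi_j$ is the deployed policy. Apply the Azuma–Hoeffding inequality, padding with zero differences if the test stops early. In each test, $\sum_j(Y_j-J(\pi_j))\le\lambda K$ except with probability $\exp(-2\lambda^2K)\le\delta/(2I)$.

So with probability at least $1-\delta$, both events hold in all tests. By Lemma 4, every successful test then returns a policy of value at least $v-3\lambda\ge v-\varepsilon/2$. By Lemma 3, every failed test has $F((1+\eta)p)\le v+\varepsilon/4$. The main loop therefore maintains
$$J(\widehat\pi)\ge v_--\varepsilon/2,\qquad F((1+\eta)p)\le v_++\varepsilon/4,\tag{S.3}$$
both of which hold initially. It ends with $v_+-v_-\le\varepsilon/4$, which proves (7).

Each planner call follows the creation of a new claim, so there are at most $IG$ calls. The orders of $IG$ and $IK$ follow from (5). ∎

### B. Proof of Theorem 2

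Define true claims relative to the given $p$. Under (9), a claim that owns nothing only loses wealth and is never refuted. Lemmas 2 and 3 therefore hold unchanged.

The set owned by a claim $c$ is given by one condition $u_i\le g$ and by conditions $u_{i'}>g'$ from the earlier searchers. It is thus a product of intervals in score space. If $c$ is true, then $p'\ge p$ on this set. The equality in (S.1), together with (8), gives
$$\mathbb E[Z_c\mid\text{earlier episodes}]\le\frac{\varepsilon}{8L}=\frac\lambda L .$$

Put $\lambda'=\lambda/(9H^2)$. In every episode,
$$\sum_cZ_c=X_1-X_\tau\ge v-Y,\qquad\sum_c\Big|Z_c-\frac\lambda L\Big|\le2H+\lambda\le3H .$$
So all factors (9) lie in $[1/2,3/2]$, and the wealth of a true claim is again a nonnegative supermartingale. The logarithms of the factors in one episode sum to at least
$$\lambda'(v-Y-\lambda)-9H^2\lambda'^2=\lambda'(v-Y-2\lambda).$$
Their total over a test is at most $G\ln(2B)\le\lambda^2K$. In a completed test of $9H^2K$ episodes, the average return is therefore at least $v-3\lambda$.

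Apply the inequalities of Ville and Azuma–Hoeffding as in Appendix A. With probability at least $1-\delta$, no true claim is refuted, and every successful test returns a policy of value at least $v-4\lambda=v-\varepsilon/2$. Hence (S.3) holds and the theorem follows. ∎

### C. Proof of Theorem 3

**Construction.** Put
$$\eta'=\max\{\eta,8\varepsilon\},\quad\Delta=16\varepsilon,\quad\Gamma_0=\Big\lfloor\frac1{8\eta'}\Big\rfloor\ge8,\quad\Gamma=w\Gamma_0,\quad M=\Big\lfloor\frac{N-2}{2\Gamma_0}\Big\rfloor .$$
The assumptions give $N\ge4096$ and $M\ge2\sqrt N$.

There are $\Gamma$ groups $\gamma=(i,j)$, with $i\in[w]$ and $0\le j<\Gamma_0$. At step 1 the agent picks an *arm* $(\gamma,b)$ with $b\in[M]$. In both the model and the environment, it moves with equal probability to a *low* or a *high* state belonging to that arm. From there, regardless of the action, it moves to a winning or a losing state. The only reward is 1 in the winning state.

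Each group has a hidden index $\theta_\gamma\in[M]$. In the *null instance* $P_\theta$, the winning probabilities are:

| State | Model | Environment |
|---|---|---|
| low | $\frac12+2j\Delta$ | $\frac12-\Delta\mathbf 1\{b>\theta_\gamma\}$ |
| high | $\frac12+(2j+1)\Delta$ | $\frac12-\Delta\mathbf 1\{b\le\theta_\gamma\}$ |

These are probabilities because $2\Gamma_0\Delta\le1/2$. The instance $P_{\theta,\gamma}$ differs in one place: the high state of the *good arm* $(\gamma,\theta_\gamma)$ wins with probability $1/2$. The good arm has value $1/2$. All other arms, and all arms of the null instance, have value $1/2-\Delta/2$.

Score $u_i$ orders the states of the groups $(i,j)$ by increasing $j$. Within a group it lists the low states by increasing $b$, then the high states by decreasing $b$. These states receive ranks $2,\dots,2\Gamma_0M+1$. All other states at step 2 receive rank $N$, and pairs at steps 1 and 3 receive rank 1.

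The error is nondecreasing along each of these $w$ lists, so $p^\circ=e$ in every instance. The model and the scores are the same in all instances.

**The learner must locate every hidden index.** Errors are at most $2\Gamma_0\Delta$. In $P_{\theta,\gamma}$, the good arm therefore gives
$$F((1+\eta)e)\ge\tfrac12-2\eta\Gamma_0\Delta\ge\tfrac12-\tfrac\Delta4 .$$
A policy within $\varepsilon=\Delta/16$ of this value chooses the good arm with probability at least $3/8$.

Call an arm *heavy* if it is played more than $n_0=\lfloor1/(16\Delta^2)\rfloor$ times. There are at most $16\Delta^2K_0$ heavy arms. Let $\mathcal L$ consist of the heavy arms and the at most two arms that the output policy chooses with probability at least $3/8$. Under $P_{\theta,\gamma}$, the good arm lies outside $\mathcal L$ with probability at most $1/4$.

Generate the outcomes of each arm in advance. The event that $(\gamma,\theta_\gamma)\notin\mathcal L$ depends on that arm only through its first $n_0$ outcomes. Since $D_{KL}(\mathrm{Ber}(\frac12-\Delta)\|\mathrm{Ber}(\frac12))\le4\Delta^2$, one such outcome has divergence at most $2\Delta^2$ between $P_\theta$ and $P_{\theta,\gamma}$. By Pinsker's inequality, the two probabilities of the event differ by at most $\sqrt{n_0\Delta^2}\le1/4$. Hence
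$$P_\theta\big((\gamma,\theta_\gamma)\in\mathcal L\big)\ge\tfrac12\qquad\text{for all }\theta\text{ and }\gamma.\tag{S.4}$$

**General learners.** Draw the $\theta_\gamma$ independently and uniformly, and run the learner on $P_\theta$. Let $\mathcal T$ be its transcript, including its internal randomness, and let $\mathsf I$ denote mutual information. Compare with the environment in which all winning probabilities equal $1/2$. Independence of the indices and the chain rule give
$$\sum_\gamma\mathsf I(\theta_\gamma;\mathcal T)\le\mathsf I(\theta;\mathcal T)\le2\Delta^2K_0 .$$

Let $\beta_\gamma$ be the expected fraction of the arms of group $\gamma$ that lie in $\mathcal L$. The event in (S.4) has probability at least $1/2$ under the joint law of $(\theta_\gamma,\mathcal T)$. It has probability $\beta_\gamma$ under the product of the marginals. Data processing yields
$$\mathsf I(\theta_\gamma;\mathcal T)\ge\tfrac12\ln(1/\beta_\gamma)-\ln2 .$$

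Put $\kappa=16\Delta^2K_0/\Gamma$. The average of the $\beta_\gamma$ is at most $(\kappa+1)/M$. By Jensen's inequality,
$$\frac\kappa8\ge\frac12\ln\frac{M}{4(\kappa+1)} .$$
Using $\ln(1+\kappa)\le\kappa$, we get $\kappa\ge\frac45\ln(M/4)$. Thus $K_0\ge\Gamma\ln(M/4)/(20\Delta^2)$, which is (10).

**Return-based and nonadaptive learners.** In the null instance, all arms have the same return distribution. For either kind of learner, the set of heavy arms is therefore independent of $\theta$. Averaging (S.4) over $\theta$ and summing over $\gamma$ gives
$$\frac\Gamma2\le2+\frac{16\Delta^2K_0}M .$$
Since $\Gamma\ge8$, we obtain $K_0\ge\Gamma M/(64\Delta^2)=\Omega(wN/\varepsilon^2)$. ∎

### D. Proof of Theorem 4

**(a)** Let $\bar p(x)$ be the value of $\varphi$ at the smallest sample score that is at least $u(x)$, or 1 if there is none. This is a nondecreasing function of the empirical rank, and $\bar p\ge\varphi(u)\ge e$. So $\bar p$ is a valid ranked penalty, and $p^\circ\le\bar p$.

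Draw a fresh $x\sim\mu$. The $n+1$ points are exchangeable, and the gaps between their sorted $\varphi$-values, including the last gap up to 1, sum to at most 1. Hence
$$\mathbb E\big[\bar p(x)-\varphi(u(x))\big]\le\frac1{n+1}.$$
Under $d^\pi$, this expectation is at most $C/(n+1)$.

Conditionally on the data, Theorem 1 and Lemma 1 give, with probability at least $1-\delta$,
$$J(\pi)-J(\widehat\pi)\le H\,\mathbb E_{d^\pi}\big[(1+\eta)\bar p+e\big]+\varepsilon .$$
The left side is always at most 1. Taking expectations proves (a).

**(b)** We have $\exp(z)\le1+2z$ on $[0,1]$. By Markov's inequality applied to the exponential, $\sum_j\varphi(u(x^j))^2\le b$ with probability at least $1-\delta$.

On this event, monotonicity gives $n(x)\varphi(u(x))^2\le b$ for all $x$. So $\bar p$ is valid, where we read $\bar p(x)=1$ if $n(x)=0$. Lemma 1 then bounds $J(\pi)-J(\pi_{\bar p})$ by $2H\,\mathbb E_{d^\pi}\bar p$.

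For a fresh $x\sim\mu$, exchangeability gives $\Pr(n(x)\le t)\le(t+1)/(n+1)$ for all $t\ge0$. Since $b\ge1$ and $d^\pi\le C\mu$,
$$\mathbb E\,\mathbb E_{d^\pi}\bar p=\int_0^1\Pr_{\text{data},\,x\sim d^\pi}\Big(n(x)<\frac b{z^2}\Big)dz\le\int_0^\infty\min\Big\{1,\frac{2Cb}{nz^2}\Big\}dz=2\sqrt{\frac{2Cb}n}.$$
The exceptional event contributes at most $\delta$, which proves (b). ∎
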